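# The minimax cost of stochastic approximation of an implicitly defined function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(x,s)$ be an unknown bounded response, Lipschitz in $x$, with $(x-f(s))M(x,s)\ge 0$ for an unknown bounded $f$. In each of $n$ periods a covariate $s_t$ is seen, $x_t$ is chosen from a fixed interval, and $M(x_t,s_t)$ is measured without bias and with bounded variance. The cost is $\sum_t M(x_t,s_t)^2$. No lower bound on the slope of $M$ is assumed, and the covariates are arbitrary.

Suppose $f$ lies in a known space of dimension $k$, and either $s$ takes $K$ values or $M$ lies in a known space of dimension $K$, where $2k\le K\le n$. We show that an expected cost of order $(kK)^{1/2}$ is attainable up to logarithms, and that there are such models in which this order cannot be improved. If instead $s\in[0,1]^d$ and $M$ and $f$ have known Hölder smoothness $b$ and $a$, with $1\le b\le a$, we show that the minimax cost is $n^\rho$ up to logarithms, where $\rho=\max\{d/(2a+d),\ d(a+1)/(2a(2b+d))\}$. The procedures use the value of $n$ and are not claimed to be computationally efficient.

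*Key words and phrases.* Stochastic approximation, process control, minimax rate, unknown gain.

## 1. Introduction.

An experimenter runs a process for $n$ periods and wants its output to stay at zero. In period $t$ she sees a covariate $s_t\in S$, sets a control $x_t$, and observes an output $Y_t$ with conditional mean $M(x_t,s_t)$. She knows that $M(\cdot,s)$ is nonpositive to the left of some point $f(s)$ and nonnegative to its right, but she knows neither $M$ nor $f$. The controllable part of the squared output is

$$R_n=\sum_{t=1}^n M(x_t,s_t)^2, \tag{1.1}$$

which we call the cost. Without covariates this is the setting of Robbins and Monro (1951). Lai and Robbins (1979) showed that a cost of order $\log n$ is then attainable when the slope at the root is positive, even if that slope is unknown.

The problem with covariates is due to Ruppert (1979, 1981). Suppose $f=\beta'U$ for a known $U:S\to R^k$ and the covariates are independent and identically distributed. Ruppert (1981, Theorems 3.4 and 3.5) found the best of a class of recursive procedures, and showed that under it $n^{1/2}M(x_n,s_n)$ has asymptotic variance $k\sigma^2$, where $\sigma^2$ is the error variance. This corresponds to a cost of $k\sigma^2\log n$. That procedure, however, weights each observation by the gain $F(s)=\partial_xM(f(s),s)$, which is an unknown function. Ruppert raised the question of estimating the weights, and closed by noting how little was known about finite samples.

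We ask what ignorance of the response costs over a finite horizon, when some covariate values may respond to the control weakly or not at all. Suppose $M$ has $K$ parameters, with $K$ much larger than $k$. There are two standard approaches. One fits $M$ by sequential regression (Vovk, 2001) and sets $x_t$ at a zero of the fit. Its cost is bounded by the prediction error, which has order $K$ apart from logarithms. The other uses only the sign condition, as Robbins–Monro procedures do, and without a lower bound on the slope its usual guarantee grows like $n^{1/2}$.

We show that for $2k\le K\le n$ the worst-case order, apart from logarithms, is

$$(kK)^{1/2}. \tag{1.2}$$

For bounded responses that are Lipschitz in $x$, this holds in each of three situations (Theorems 3.1 and 4.1):

- $S$ has $K$ points, with no parametric model for the response curves;
- $M$ belongs to a known $K$-dimensional space;
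- $M(x,s)$ is within a constant factor of $F(s)(x-f(s))$, with $F$ in a known $K$-dimensional space.

Thus controlling a process can be much cheaper than learning its response, and yet much dearer than the asymptotic theory suggests.

We also solve the smooth problem, up to logarithms (Theorems 3.2 and 4.1). Let $S=[0,1]^d$, and let $M$ and $f$ lie in Hölder balls of orders $b$ and $a$, with $1\le b\le a$. The minimax cost is then $n^\rho$, where

$$\rho=\max\Big\{\frac{d}{2a+d},\ \frac{d(a+1)}{2a(2b+d)}\Big\}. \tag{1.3}$$

The first exponent is that of ordinary regression for $f$. The second dominates for large $a$. If $f=\beta'U$ for a fixed Lipschitz $U$ with an intercept, the exponent is $d/(4b+2d)$, half the regression exponent for smoothness $b$. Hence no finite smoothness of $M$ makes a logarithmic cost uniformly attainable.

To see why a square root appears, take $k=1$ and $K$ strata, of which about $K^{1/2}$ respond weakly. Let a wrong setting cost about one unit in each responsive stratum over the whole horizon. Then these strata cannot be picked out, and their pooled signal is no larger than the pooled noise. The same threshold is known in testing (Ingster and Suslina, 2003; Wei, Wainwright and Guntuboyina, 2019) and for many weak instruments (Mikusheva and Sun, 2022), in both cases with nonadaptive designs. Our lower bounds adapt this idea.

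The upper bounds face two difficulties. First, the design depends on past errors. The usual confidence bands for such designs are wider by a factor $K^{1/2}$, which would erase the improvement in (1.2). We show that the occasions on which a narrow band needs correction can be charged to the cost itself. Second, without a parametric model in $x$, every new control value brings a new unknown. We show that $f$ can be learned while the controls are confined, on average, to only a power of $\log n$ short intervals per stratum, however large $k$ is.

The closest sequential work we know is on contextual search. Liu, Paes Leme and Schneider (2021) treat answers that are wrong with a fixed probability, using weighted medians in the tradition of Horstein (1963). Paes Leme, Podimata and Schneider (2022) treat a limited amount of adversarial corruption. Yu, Banerjee and Ritov (2025) allow unknown local behavior at the root, but have no uncontrolled covariate. To our knowledge, (1.2) and (1.3) are new.

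Section 2 lists the assumptions, Section 3 constructs the procedures, and Section 4 proves the lower bounds.

## 2. Definitions, notation, and assumptions.

The horizon $n\ge3$ is known. Controls lie in $X=[-2,2]$, $S$ is a measurable space, and all functions are measurable. Let $\mathscr F_t$ be the $\sigma$-algebra of everything that has occurred up to and including the choice of $x_t$. Write $z_t=(x_t,s_t)$ and $M_t=M(z_t)$. For a function $m$ on $X\times S$ put $\|m\|_t^2=\sum_{i\le t}m(z_i)^2$.

Nets are taken in the supremum norm and consist of members of the class being covered. The letters $C$ and $c$ denote positive constants whose values may change. Under A7 and A8 below they may depend on $a$, $b$, $d$ and $U$; otherwise they are absolute.

For a known $U:S\to R^k$, let $\mathscr G$ be the set of functions $\gamma'U$ bounded by 1 in absolute value. For $b>0$, let $\Sigma(b)$ be the set of functions, on the relevant box, whose partial derivatives of order at most $j=\lceil b\rceil-1$ are bounded by 1, and whose derivatives of order $j$ are Hölder with exponent $b-j$ and constant 1.

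**Assumptions.** The first two are always in force.

**A1.** $|M|\le1$, $|f|\le1$, $M(f(s),s)=0$, and $(x-f(s))M(x,s)\ge0$.

**A2.** $E(Y_t\mid\mathscr F_t)=M_t$ and $\operatorname{Var}(Y_t\mid\mathscr F_t)\le1$.

The finite-dimensional results use A3 and one of A4–A6.

**A3.** $f\in\mathscr G$, and $|M(x,s)-M(x',s)|\le n|x-x'|$.

**A4.** $S$ has at most $K$ points.

**A5.** $M$ lies in a known linear space of dimension at most $K$.

**A6.** For some $\kappa\ge1$ and some $F\ge0$ in a known linear space of dimension at most $K$,
$$F(s)|x-f(s)|\le|M(x,s)|\le\kappa F(s)|x-f(s)|.$$

The results for smooth responses use one of the following.

**A7.** $S=[0,1]^d$, $M\in\Sigma(b)$ and $f\in\Sigma(a)$, for known $1\le b\le a<\infty$.

**A8.** $S=[0,1]^d$, $M\in\Sigma(b)$ for known $b\ge1$, and $f\in\mathscr G$, where $U$ is Lipschitz and has first coordinate 1.

Under A7 let $\rho$ be given by (1.3). Under A8 let $\rho=d/(4b+2d)$.

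**Remarks.** In Section 3 the covariates may depend in any way on the past and on $M$. The response need not be monotone in $x$. The Lipschitz condition in A3 serves only to permit discretization.

Two further definitions describe the inputs to our construction.

A *coarse model* consists of a partition of $S$ into $K_0$ cells, a number $\delta\in(0,1]$, and a finite set $\mathscr G_0$ of functions from $S$ to $[-1,1]$ that are constant on cells. We fix $H,\ell\ge1$ such that $|\mathscr G_0|\le e^H$ and the members of $\mathscr G_0$ take at most $e^\ell$ values on each cell. The model *fits* if $\sup|f-g^*|\le\delta$ for some $g^*\in\mathscr G_0$. The *trivial* model has one cell, $\mathscr G_0=\{0\}$ and $\delta=H=\ell=1$. It always fits.

A *candidate* is a pair $(u,\mathscr H)$. Here $u:X\times S\to[-1,1]$ is continuous in $x$. The class $\mathscr H$ is a nonempty convex set of functions from $X\times S$ to $[-1,1]$, separable in the supremum norm and equicontinuous in $x$ for each $s$. One should think of $u$ as a guess at the sign of $M$, and of $\mathscr H$ as a model for its size. Define

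$$\omega_t(z)=\sup\{m(z)-m'(z):\ m,m'\in\mathscr H,\ \|m-m'\|_{t-1}<1\},\qquad \Gamma=\sum_{t=1}^n\omega_t(z_t)^2. \tag{2.1}$$

Thus $\omega_t$ is the modulus of continuity of Donoho (1994) for the design used so far. Separability makes this supremum, and the similar extrema below, measurable.

## 3. Upper bounds on the cost.

**Theorem 3.1.** *Suppose A1–A3 hold and $k\le K$.*

(i) *Under A4 there is a procedure with $ER_n\le C(kK)^{1/2}\log^3n$.*

(ii) *Under A5 there is a procedure with $ER_n\le C(kK)^{1/2}\log^{3/2}n$.*

(iii) *Under A6 there is a procedure, not depending on $\kappa$, with $ER_n\le C\kappa(kK)^{1/2}\log^{3/2}n$.*

**Theorem 3.2.** *Suppose A1, A2 and either A7 or A8 hold. Then there is a procedure with $ER_n\le Cn^\rho\log^3n$.*

Both will be deduced from the following general result.

**Theorem 3.3.** *Fix a coarse model and finitely many candidates, with positive weights summing to at most 1. There is a procedure with the following properties whenever A1 and A2 hold and the coarse model fits.*

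(i) *The points $z_1,\dots,z_n$ lie in a union of $N$ sets of the form $[y-\delta,y+\delta]\times(\text{a cell})$, where $EN\le CK_0\ell\log^2n$.*

(ii) *Let $(u,\mathscr H)$ be a candidate of weight $\pi$, and put $L=H+\log(n/\pi)$. For every $m\in\mathscr H$ with $0\le m\le uM$,*

$$E\sum_{t=1}^n m(z_t)u(z_t)M_t\le C\big\{L+(L\cdot E\Gamma\cdot\log n)^{1/2}\big\}. \tag{3.1}$$

The proof needs two lemmas. The first supplies a slowly changing *anchor* $y_t$, near which the control must be chosen.

**Lemma 3.1.** *Suppose A1 and A2 hold and the coarse model fits. There is a rule computing $y_t\in[-1,1]$ from $s_t$ and $(s_i,B_i,Y_i)_{i<t}$ with the following property. Let $x_t\in[y_t-\delta,y_t+\delta]$ and $B_t\in[-1,1]$ be any $\mathscr F_t$-measurable variables such that*

$$x_t=y_t-\delta\ \text{ if }B_t>0,\qquad x_t=y_t+\delta\ \text{ if }B_t<0. \tag{3.2}$$

*Let $V=E\sum B_t^2$, and let $N$ be the number of distinct pairs $(y_t,\text{ cell of }s_t)$. Then*

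$$E\sum B_tM_t\le1440H+V/2,\qquad EN\le CK_0\ell(1+V/H)\log^2n. \tag{3.3}$$

**Proof.** We use regularized weights (see Shalev-Shwartz, 2012), with an extra entropy term for each cell. For a probability vector $p$ on $\mathscr G_0$, let $p^j$ be the law of the value of $g\sim p$ on cell $j$. With Ent denoting Shannon entropy and $\lambda=H/(K_0\ell)$, put

$$\Phi(p)=-\operatorname{Ent}(p)-\lambda\sum_j\operatorname{Ent}(p^j),\qquad P(Z)=\min_p\{p'Z+\Phi(p)\},\quad Z\in R^{\mathscr G_0}.$$

Let $p(Z)$ be the minimizer. The function $P$ is nondecreasing in each coordinate. Since $-2H\le\Phi\le0$,

$$P(Z)-P(0)\le Z(g^*)+2H. \tag{3.4}$$

By Pinsker's inequality, negative entropy is 1-strongly convex in the $\ell_1$ norm. Hence, for $p=p(Z)$ and every probability vector $q$,

$$q'Z+\Phi(q)\ge P(Z)+\tfrac12\|q-p\|_1^2+\tfrac\lambda2\sum_j\|q^j-p^j\|_1^2.$$

This has three consequences:

$$\|p(Z+v)-p(Z)\|_1\le\|v\|_\infty, \tag{3.5}$$

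$$P(Z+v)\ge P(Z)+p(Z)'v-\tfrac12\|v\|_\infty^2, \tag{3.6}$$

$$P(Z+v)-P(Z)\ge\tfrac\lambda2\sum_j\|p(Z+v)^j-p(Z)^j\|_1^2\quad\text{if }v\ge0. \tag{3.7}$$

For (3.5), add the inequalities at $Z$ and at $Z+v$, each evaluated at the other minimizer. For (3.6) and (3.7), take $q=p(Z+v)$ and add $q'v$ to both sides.

*The rule.* It keeps two vectors $Z_t$ and $w_t\in[0,1/4]^{\mathscr G_0}$, both initially zero. Let $p_t=p(Z_{t-1})$ and $q_t=p(Z_{t-1}+w_{t-1})$. If the cell of $s_t$ has a current anchor $y$ for which

$$p_t\{g:g(s_t)\le y\}\ge\tfrac14\quad\text{and}\quad p_t\{g:g(s_t)\ge y\}\ge\tfrac14,$$

then $y_t=y$. Otherwise $y_t$ is a median of $g(s_t)$ under $p_t$, and it becomes the anchor of that cell.

Let $D_t=\{g:g(s_t)\ge y_t\}$ if $B_t\ge0$, and $D_t=\{g:g(s_t)\le y_t\}$ if $B_t<0$. By (3.5), $q_t(D_t)\ge1/8$. With $\theta=1/80$, set

$$v_t(g)=\theta B_tY_t\,\frac{1\{g\in D_t\}}{8q_t(D_t)}.$$

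Coordinatewise, let $w_t$ be the point of $[0,1/4]$ nearest to $w_{t-1}+v_t$, and let

$$Z_t=Z_{t-1}+(w_{t-1}+v_t-\tfrac14)_+.$$

Then $Z_t\ge Z_{t-1}$ and $Z_t+w_t\ge Z_{t-1}+w_{t-1}+v_t$.

*The first bound.* If $g^*\in D_t$ and $B_t>0$, then $f(s_t)\ge y_t-\delta=x_t$, so $B_tM_t\le0$. The case $B_t<0$ is symmetric. Therefore $E(v_t(g^*)\mid\mathscr F_t)\le0$. In each coordinate,

$$w_t^2+\tfrac12(Z_t-Z_{t-1})\le(w_{t-1}+v_t)^2.$$

Take expectations at $g^*$ and sum over $t$, using $w_{t-1}\ge0$ and $E(Y_t^2\mid\mathscr F_t)\le2$. This gives

$$EZ_n(g^*)\le4\theta^2V. \tag{3.8}$$

By (3.6), the monotonicity of $P$, and (3.4),

$$\frac\theta8\sum B_tY_t-\frac{\theta^2}2\sum B_t^2Y_t^2\le P(Z_n+w_n)-P(0)\le Z_n(g^*)+\tfrac14+2H.$$

Hence $E\sum B_tM_t\le18H/\theta+40\theta V$, which is the first part of (3.3).

*The second bound.* Suppose the anchor of cell $j$ is set at time $\tau$ and next changed at time $\tau'$. Some half-line has then fallen in probability from at least $1/2$ to below $1/4$, so $\|p_{\tau'}^j-p_\tau^j\|_1>1/2$.

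Let $J=\lceil\log_2n\rceil$. As in the Rademacher–Menshov argument, split $[\tau,\tau']$ into at most $2J$ nonoverlapping dyadic intervals with integer endpoints. Write $\Delta_I p^j$ for the increment of $p_t^j$ across such an interval $I$. The Cauchy–Schwarz inequality gives

$$\tfrac14\le2J\sum_I\|\Delta_Ip^j\|_1^2.$$

Different changes in one cell use different dyadic intervals. There are at most $J$ possible lengths. For each length, (3.7), (3.4) and the monotonicity of $Z_t$ show that the sum of $\|\Delta_Ip^j\|_1^2$, over all cells and all dyadic $I\subset[1,n]$ of that length, is at most $(2/\lambda)(Z_n(g^*)+2H)$. Consequently

$$N\le K_0+16J^2\lambda^{-1}(Z_n(g^*)+2H),$$

and (3.8) completes the proof. □

The second lemma chooses the control near the anchor. A *bettor* is a rule which, given the past and $s_t$, announces a continuous function $h_t$ on $X$. Its stake on the output $Y_t$ is $h_t(x_t)$. We choose $x_t$ to balance the stakes, as in the defensive forecasting of Vovk, Takemura and Shafer (2005). The quadratic payoff, which requires only second moments, is taken from Catoni (2012).

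**Lemma 3.2.** *Suppose A1 and A2 hold and the coarse model fits. Given finitely many bettors with positive weights $\pi_i$ summing to at most $1/2$, there is a procedure satisfying Theorem 3.3(i), and a random variable $\Xi\ge0$ with $E\Xi\le CH$, such that simultaneously for all $i$,*

$$\sum_t\{h_t^i(x_t)M_t-3h_t^i(x_t)^2\}\le2\log(1/\pi_i)+\Xi. \tag{3.9}$$

**Proof.** Add a bettor of weight $1/2$ who always stakes zero. Put $\phi(v)=1+v+v^2/2>0$ and $\tilde h=h/(1+2h^2)$. Define

$$W_t^i=\pi_i\prod_{\tau\le t}\frac{\phi(h_\tau^i(x_\tau)Y_\tau)}{1+2h_\tau^i(x_\tau)^2},\qquad W_t=\sum_iW_t^i,\qquad B_t(x)=\sum_i\frac{W_{t-1}^i}{W_{t-1}}\tilde h_t^i(x).$$

Take $y_t$ from Lemma 3.1. If $B_t(\cdot)$ has a zero in $[y_t-\delta,y_t+\delta]$, let $x_t$ be the smallest one. Otherwise $B_t(\cdot)$ has constant sign there, and we take the left endpoint if it is positive and the right endpoint if it is negative. With $B_t=B_t(x_t)$, condition (3.2) holds.

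For an $\mathscr F_t$-measurable stake $h$,

$$E\Big(\frac{\phi(hY_t)}{1+2h^2}\,\Big|\,\mathscr F_t\Big)\le\frac{1+hM_t+h^2}{1+2h^2}\le1+\tilde hM_t-\tilde h^2.$$

By Jensen's inequality, $E(W_t/W_{t-1}\mid\mathscr F_t)\le1+B_tM_t-B_t^2$. Since $W_0\le1$ and $W_n\ge1/2$, Lemma 3.1 gives

$$-\log2\le E\log W_n\le E\sum B_tM_t-V\le1440H-V/2.$$

Thus $E\log W_n\le CH$ and $V\le CH$. Theorem 3.3(i) now follows from (3.3).

Next define

$$T_t^i=\pi_i\prod_{\tau\le t}\frac{\exp\{h_\tau^i(x_\tau)M_\tau-h_\tau^i(x_\tau)^2\}}{\phi(h_\tau^i(x_\tau)Y_\tau)},\qquad T_t=\sum_iT_t^i.$$

We have $\phi(v)\phi(-v)=1+v^4/4\ge1$ and $E(\phi(-hY_t)\mid\mathscr F_t)\le\exp(-hM_t+h^2)$. So $T_t$ is a supermartingale, and $E\log T_n\le0$. Also $T_n\ge1/2$.

Put $\Xi=\log(4W_nT_n)$. Then $\Xi\ge0$ and $E\Xi\le CH$. Finally, (3.9) follows from $W_n^iT_n^i\le e^\Xi$ and $\log(1+2h^2)\le2h^2$. □

**Proof of Theorem 3.3.** Let $r^2=2+48\log(6n^2)$. We apply Lemma 3.2 to two families of bettors for each candidate $(u,\mathscr H)$. Let $\pi$ be the weight of the candidate. In the stakes below, $z=(x,s_t)$.

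*Cautious bettors* stake $2\eta r\,\omega_t(z)u(z)$, where $\eta=2^{-j}$ and $0\le j\le\lceil\log_2(4rn^{1/2})\rceil$. They share the weight $\pi/4$ equally.

*Informed bettors* are indexed by lists of corrections, a device used for classification by Ben-David, Pál and Shalev-Shwartz (2009). A list is a set of times $\tau\le n$, each with a value $\xi_\tau\in\{j/n:|j|\le n\}$. There are at most $(3n^2)^l$ lists of length $l$. Each receives weight $(\pi/8)(6n^2)^{-l}$, so the total weight is at most $\pi/4$. Given a list, define

$$\mathscr H_t=\{m'\in\mathscr H:|m'(z_\tau)-\xi_\tau|<1/n\text{ for all listed }\tau<t\},$$

$$e_t=\inf_{m'\in\mathscr H_t}\|m'\|_{t-1}^2,\qquad \mathscr N_t=\{m'\in\mathscr H_t:\|m'\|_{t-1}^2<e_t+r^2\}.$$

Let $\underline m_t(z)$ and $\overline m_t(z)$ be the infimum and supremum of $m'(z)$ over $\mathscr N_t$. The bettor stakes

$$\tfrac16u(z)\,(\underline m_t(z)-2/n)_+,$$

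unless $t$ is listed or $\mathscr H_t$ is empty, in which case it stakes zero.

Equicontinuity makes all these stakes continuous in $x$. Part (i) follows from Lemma 3.2.

For (ii), first note that $\mathscr H_t$ is convex. For $m',m''\in\mathscr N_t$, the parallelogram law gives

$$\|m'-m''\|_{t-1}^2<4(e_t+r^2)-4e_t=4r^2.$$

Applying (2.1) to $m''+(m'-m'')/(2r)$ and $m''$, we obtain

$$\overline m_t-\underline m_t\le2r\omega_t. \tag{3.10}$$

Fix $m$ as in (ii). Put $\nu_t=u(z_t)M_t\in[0,1]$ and $Q=\sum m(z_t)\nu_t$. Along the realized path, build a list recursively as follows. List $t$ exactly when

$$m(z_t)\notin[\underline m_t(z_t)-2/n,\ \overline m_t(z_t)+2/n],$$

and then let $\xi_t$ be a grid point nearest to $m(z_t)$. Thus $m\in\mathscr H_t$ for all $t$. The list is chosen in hindsight, which is permissible because (3.9) holds for all bettors at once.

The sequence $e_t$ is nondecreasing. Suppose $t$ is listed. Every member of $\mathscr H_{t+1}$ is then within $2/n$ of $m$ at $z_t$, and so lies outside $\mathscr N_t$. Hence $e_{t+1}\ge e_t+r^2$. The length $l$ of the list therefore satisfies

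$$lr^2\le e_{n+1}\le\|m\|_n^2\le Q. \tag{3.11}$$

Let $\Lambda=\Xi+C\log(n/\pi)\ge1$, with $C$ large enough that $\Lambda$ bounds the right side of (3.9) for the cautious bettors and for the empty list. For unlisted $t$, put $c_t=(\underline m_t(z_t)-2/n)_+$. By the listing rule and (3.10),

$$0\le c_t\le m(z_t)\le\nu_t,\qquad m(z_t)\le c_t+2r\omega_t(z_t)+4/n. \tag{3.12}$$

At such a time, the bettor holding our list contributes at least $c_t\nu_t/6-c_t^2/12\ge c_t\nu_t/12$ to the sum in (3.9). Therefore

$$\sum_{t\text{ unlisted}}c_t\nu_t\le12\Lambda+24\,l\log(6n^2). \tag{3.13}$$

Put $\Omega=4r^2\Gamma\le16r^2n$. For each available $\eta$, the cautious bettors give

$$\sum2r\omega_t(z_t)\nu_t\le3\eta\Omega+\Lambda/\eta.$$

If $\Omega\le\Lambda$, take $\eta=1$. Otherwise take $\eta$ between $\frac12(\Lambda/\Omega)^{1/2}$ and $(\Lambda/\Omega)^{1/2}$, which the grid allows. In either case,

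$$\sum2r\omega_t(z_t)\nu_t\le4\Lambda+5(\Lambda\Omega)^{1/2}. \tag{3.14}$$

Each listed time contributes at most 1 to $Q$. By (3.12)–(3.14) and the choice of $r$,

$$Q\le lr^2/2+16\Lambda+5(\Lambda\Omega)^{1/2}+4.$$

By (3.11), the first term on the right is at most $Q/2$. Hence $Q\le C\{\Lambda+(\Lambda\Gamma\log n)^{1/2}\}$. Since $E\Lambda\le CL$, the Cauchy–Schwarz inequality yields (3.1). □

To apply the theorem we must bound $\Gamma$. The next lemma is deterministic and uses the determinant argument of Lai and Wei (1982).

**Lemma 3.3.** *Suppose $z_1,\dots,z_n$ can be divided into $N$ groups so that, on each group, every member of $\mathscr H$ is uniformly within $\Delta$ of a linear space of dimension at most $D$, where $D\ge1$. The space may depend on the group. Then*

$$\Gamma\le CD(N+n\Delta^2)\log n.$$

**Proof.** Since $\omega_t\le2$, we may assume $\Delta\le1$. Ignoring past points in other groups can only increase $\omega_t$. So consider one group, with points numbered $1,\dots,\nu$ in order of arrival.

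Represent the restriction of its linear space as $\{(\gamma'\varphi_i)_{i\le\nu}\}$, where the vectors $\varphi_i$ have dimension at most $D$ and $\sum\varphi_i\varphi_i'=I$. Put

$$A_j=I/\nu+\sum_{i\le j}\varphi_i\varphi_i',\qquad \lambda_j=\varphi_j'A_{j-1}^{-1}\varphi_j.$$

A difference admissible in (2.1) at the $j$th point is within $2\Delta$ of some $(\gamma'\varphi_i)_{i\le\nu}$. Then $|\gamma'\varphi_i|\le4$ for all $i$, so $\|\gamma\|^2\le16\nu$, and $\gamma'A_{j-1}\gamma\le18+8\nu\Delta^2$. The squared modulus at that point is consequently at most

$$8\Delta^2+2(18+8\nu\Delta^2)\min(1,\lambda_j).$$

Finally,

$$\sum_j\min(1,\lambda_j)\le2\sum_j\log(1+\lambda_j)=2\log\frac{\det A_\nu}{\det A_0}\le2D\log(1+\nu).$$

Summing over groups proves the lemma. □

Let $\psi(y)=\operatorname{sign}(y)\min\{1,(|y|-1)_+\}$. If $\sup|g-f|\le\varepsilon$ and $u(x,s)=\psi((x-g(s))/\varepsilon)$, then A1 implies

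$$uM\ge0,\qquad |u(x,s)|=1\ \text{ whenever }|x-f(s)|\ge3\varepsilon. \tag{3.15}$$

**Proof of Theorem 3.1.** Put $\varepsilon=n^{-2}$. The class $\mathscr G$ is the unit ball of a normed space of dimension at most $k$, so it has an $\varepsilon$-net of size at most $(3/\varepsilon)^k$. We use one candidate for each $g$ in the net, with $u=\psi((x-g)/\varepsilon)$ and equal weights. We apply (3.1) to a $g$ within $\varepsilon$ of $f$. In every case below, $L\le Ck\log n$.

(i) Let the cells be the points of $S$. Obtain $\mathscr G_0$ by rounding the values of the net to multiples of $\varepsilon$, and take $\delta=2\varepsilon$. This model fits, with $H\le Ck\log n$ and $\ell\le C\log n$.

Let $\mathscr H$ consist of the functions $um'$, where $|m'|\le1$ and $m'$ is $n$-Lipschitz in $x$. Take $m=uM$. By (3.15) and A3,

$$R_n\le\sum m(z_t)u(z_t)M_t+9/n.$$

On each set in Theorem 3.3(i), $\mathscr H$ is within $n\delta=2/n$ of the multiples of $u$. Lemma 3.3 gives $E\Gamma\le CK\log^4n$, and (3.1) gives the result.

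(ii) Use the trivial coarse model. Define $\mathscr H$ and $m$ as in (i), with $m'$ also restricted to the space in A5. Lemma 3.3, with one group and $\Delta=0$, gives $\Gamma\le CK\log n$. Now apply (3.1).

(iii) Again use the trivial model. Since $|M|\le1$ and some $x\in X$ has $|x-f(s)|\ge2$, we have $F\le1/2$. Let $\mathscr H$ consist of those functions

$$\tilde F(s)(|x-g(s)|-2\varepsilon)_+$$

that are bounded by 1, where $\tilde F$ lies in the space of A6 and $|\tilde F|\le1/2$. Again $\Gamma\le CK\log n$.

Let $m$ correspond to $\tilde F=F$. Then $0\le m\le|M|$, and $uM=|M|$ wherever $m>0$. So $0\le m\le uM$. Also $|M|\le\kappa(m+2\varepsilon)$, whence

$$R_n\le\kappa\sum m(z_t)u(z_t)M_t+2\kappa/n.$$

The result follows from (3.1). □

**Proof of Theorem 3.2.** Put $\delta=n^{-1/(2b+d)}$. Under either assumption the possible functions $f$ are uniformly Lipschitz. Divide $S$ into $K_0\le C\delta^{-d}$ cubes of side at most $\delta$, on each of which all these functions oscillate by at most $\delta/4$. Take a $\delta/2$-net of the possible $f$. On each cube, replace each member of the net by its central value, rounded toward zero to a multiple of $\delta/4$.

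The resulting coarse model fits, with $\ell\le C\log n$. Under A8 we may take $H\le C\log n$. Under A7 we may take $H\le C\delta^{-d/a}$, because $\Sigma(a)$ has $\varepsilon$-nets of logarithmic size at most $C\varepsilon^{-d/a}$ (Kolmogorov and Tikhomirov, 1959).

Consider a candidate with $\mathscr H=u\Sigma(b)$. The sets in Theorem 3.3(i) have diameter at most $C\delta$. On each, Taylor's theorem puts $\mathscr H$ within $C\delta^b$ of the space of products of $u$ with polynomials of degree less than $b$. Since $n\delta^{2b}=\delta^{-d}$, Lemma 3.3 gives

$$E\Gamma\le C\delta^{-d}\log^4n. \tag{3.16}$$

Under A8, use such candidates with $u=\psi(n(x-g))$, for $g$ in a $1/n$-net of $\mathscr G$, with equal weights. Take $m=uM$ for a $g$ within $1/n$ of $f$. Since $M$ is 1-Lipschitz in $x$, (3.15), (3.16) and (3.1) give $ER_n\le C\delta^{-d/2}\log^3n$, as claimed.

Now assume A7. Put $\alpha=n^{-a/(2a+d)}$, so that $\alpha\le\delta$. Let $\varepsilon_j=2^{-j}\delta$ for $0\le j\le J$, where $\alpha/2<\varepsilon_J\le\alpha$. Each scale $j$ receives weight $1/(J+1)$, shared equally among candidates indexed by an $\varepsilon_j$-net of $\Sigma(a)$. At scale $j$ we then have $L\le C\varepsilon_j^{-d/a}$. We define the candidates for every $g$ in the net, and apply (3.1) to a $g$ within $\varepsilon_j$ of $f$.

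*The scale $j=0$.* Take $u=\psi((x-g)/\delta)$, $\mathscr H=u\Sigma(b)$ and $m=uM$. By (3.15) and (3.16), the periods with $|x_t-f(s_t)|\ge3\delta$ have total expected cost at most

$$C\delta^{-d(a+1)/(2a)}\log^3n\le Cn^\rho\log^3n.$$

*The scales $j\ge1$.* Write $\varepsilon=\varepsilon_j$. This scale accounts for the periods with

$$3\varepsilon\le|x_t-f(s_t)|<6\varepsilon. \tag{3.17}$$

Let $u=\psi_1((x-g)/\varepsilon)$, where

$$\psi_1(y)=\operatorname{sign}(y)\min\{1,(|y|-1)_+,(8-|y|)_+\}.$$

Then $uM\ge0$ and $\varepsilon|u|\le|x-f|$ everywhere, and $|u(z_t)|=1$ under (3.17).

Suppose first that $b>1$. Write $M=(x-f)G$, where

$$G(x,s)=\int_0^1\partial_xM\big(f(s)+\tau(x-f(s)),s\big)\,d\tau.$$

By A1 and A7, $0\le G\le1$. Since $a\ge b>1$, the rules for composing Hölder functions give $G\in C_1\Sigma(b-1)$, with $C_1$ depending only on $a,b,d$. Take

$$\mathscr H=\{\varepsilon u^2\tilde G:\tilde G\in C_1\Sigma(b-1),\ |\tilde G|\le1\},\qquad m=\varepsilon u^2G.$$

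Then $0\le m\le uM$, and $M_t^2\le6m(z_t)u(z_t)M_t$ under (3.17).

Put $v=(n\varepsilon^2)^{-1/(2b-2+d)}$. Because $\alpha/2\le\varepsilon\le\delta$, we have $\varepsilon\le\delta\le v\le C$. The support of $u$ lies within $8\varepsilon$ of the graph of the Lipschitz function $g$, so it is covered by $Cv^{-d}$ cubes of side $v$. On each cube, $\mathscr H$ is within $C\varepsilon v^{b-1}$ of the products of $u^2$ with polynomials of degree less than $b-1$. Off the support, every member of $\mathscr H$ vanishes. By Lemma 3.3,

$$\Gamma\le C(n\varepsilon^2)^{d/(2b-2+d)}\log n. \tag{3.18}$$

If $b=1$, take instead $\mathscr H=\{um':m'\in\Sigma(1),\ |um'|\le9\varepsilon\}$ and $m=uM$. Then $\Gamma\le n(18\varepsilon)^2$, so (3.18) holds again.

In both cases, (3.1) bounds the expected cost of the periods (3.17) by

$$C\varepsilon^{-d/a}+C\big[\varepsilon^{-d/a}(n\varepsilon^2)^{d/(2b-2+d)}\big]^{1/2}\log n.$$

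The first term is at most $Cn^{d/(2a+d)}$. For fixed $n$, the square root is a multiple of a power of $\varepsilon$, so it is largest at an end of $[\alpha/2,\delta]$. At $\delta$ it equals $n^{d(a+1)/(2a(2b+d))}$. At $\alpha/2$ it is at most $Cn^{d/(2a+d)}$, because $n\alpha^2=\alpha^{-d/a}=n^{d/(2a+d)}$ and $d/(2b-2+d)\le1$. Thus each of the $J\le C\log n$ scales contributes at most $Cn^\rho\log n$.

The remaining periods have $|x_t-f(s_t)|<3\alpha$. Together they cost at most $9n\alpha^2\le9n^\rho$. □

**Remarks.** The sign condition is what lets the cautious bettors pool weak signals from many covariate values without estimating any of them. The informed bettors handle signals that are large enough to estimate. Inequality (3.11) shows that the corrections they need are paid for by half of the cost being bounded. The number of informed bettors is exponential in $n$, and we do not know whether the same rates are attainable in polynomial time in this generality.

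## 4. Lower bounds on the cost.

In this section the covariates are independent and uniform on $S$, and the errors $Y_t-M_t$ are independent standard normal variables. Procedures may be randomized.

**Theorem 4.1.** (i) *Let $2k\le K\le n$. There are $S$, $U$ and linear spaces for A5 and A6 such that every procedure has $ER_n\ge c(kK)^{1/2}$ for some $M(x,s)=F(s)(x-\beta'U(s))$ satisfying A1 and all of A3–A6, with $\kappa=1$.*

(ii) *In each of the settings A7 and A8, every procedure has $ER_n\ge cn^\rho$ for some $(M,f)$ satisfying A1 and that assumption, with $M$ nondecreasing in $x$.*

Both parts rest on one construction. Divide $S$ into $q$ blocks, and each block into $N$ cells, every cell having probability $1/(qN)$. Let $v:S\to[0,v_0]$ and $\chi_\pm:X\times S\to[-1,1]$. Given a sign $\zeta_j$ for each block and a number $\xi_i\in\{0,1\}$ for each cell, define

$$M(x,s)=\xi_i\,v(s)\,\chi_{\zeta_j}(x,s)\qquad\text{for $s$ in cell $i$ of block $j$.} \tag{4.1}$$

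**Lemma 4.1.** *Suppose $16v_0^2\le\min(1,qN/n)$, and put*

$$I=E\Big[v(s_1)^2\inf_x\{\chi_+(x,s_1)^2+\chi_-(x,s_1)^2\}\Big].$$

*Then every procedure has $ER_n\ge nI/(8N^{1/2})$ for some $M$ of the form (4.1).*

**Proof.** Draw the signs uniformly, and let $\xi_i=1$ with probability $p=1/(2N^{1/2})$, all independently.

We first remove the adaptivity. Suppose that in each period, after choosing $x_t$, the experimenter sees a normal vector with mean $\xi_iv(s_t)(1,\zeta_j)'$ and identity covariance, where $i$ and $j$ are the cell and block of $s_t$. The vector

$$\tfrac12(\chi_++\chi_-,\ \chi_+-\chi_-)',$$

evaluated at $z_t$, has length at most 1. Its inner product with the observation has mean $M_t$, and adding independent normal noise reproduces $Y_t$. It therefore suffices to bound the cost for procedures based on these vector observations, whose law does not depend on the controls.

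Fix $t$, and condition on $s_t=s$, in cell $i$ of block $j$. Let $P_\pm$ be the law of the earlier covariates and vector observations, given $\xi_i=1$ and $\zeta_j=\pm1$. We bound the Kullback–Leibler divergence of $P_+$ from $P_-$, at first conditionally on the covariates. Other blocks contribute nothing, and the cells of block $j$ are independent.

For one such cell, let $\tau$ be the sum of $v^2$ over its earlier visits. Let $G_0$ be the density of its observations when its $\xi$ is 0, and $G_\pm$ the densities when its $\xi$ is 1. The mean vectors of $G_+$ and $G_-$ are orthogonal, each with squared length $2\tau$. Cell $i$ therefore contributes $2\tau$. Any other cell has densities $(1-p)G_0+pG_\pm$. Its contribution is at most their chi-square divergence, which is at most

$$\frac{p^2}{1-p}\int\frac{(G_+-G_-)^2}{G_0}=\frac{2p^2}{1-p}(e^{2\tau}-1)\le\frac{e^{2\tau}-1}{N}.$$

Now average over the covariates. For every cell $E\tau\le1/16$, and

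$$Ee^{2\tau}\le\Big(1+\frac{e^{2v_0^2}-1}{qN}\Big)^n\le\exp\Big(\frac{4nv_0^2}{qN}\Big)\le e^{1/4}.$$

The divergence is thus at most $1/8+e^{1/4}-1<1/2$. By Pinsker's inequality, the two corresponding laws of $x_t$ have total variation distance at most $1/2$. It follows that

$$E(M_t^2\mid s_t=s)=\frac p2v(s)^2\{E_+\chi_+(x_t,s)^2+E_-\chi_-(x_t,s)^2\}\ge\frac p4v(s)^2\inf_x\{\chi_+(x,s)^2+\chi_-(x,s)^2\}.$$

Integrate over $s$ and sum over $t$. The resulting bound holds on average over the prior, and hence for some $M$. □

**Proof of Theorem 4.1.** (i) Take $q=k$ and $N=\lfloor K/(2k)\rfloor\ge K/(4k)$, and let each cell be a single point. On block $j$ let $U$ be the $j$th unit vector. Put

$$v\equiv v_0=\{kN/(16n)\}^{1/2},\qquad \chi_\pm=(x\mp1)/3.$$

Then (4.1) has the required form, with $\beta=\zeta$ and $F=\xi_iv_0/3$. For A5 use the $2kN$-dimensional space of functions affine in $x$, and for A6 use the space of all functions on $S$. Here $I=2v_0^2/9$, and Lemma 4.1 gives

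$$ER_n\ge kN^{1/2}/576\ge(kK)^{1/2}/1152.$$

(ii) Put $m_0=n^{1/(2b+d)}$. Let $m_2=\lfloor m_0^{1/a}\rfloor$ under A7, and $m_2=1$ under A8. Let $m_1=m_2\lceil m_0/m_2\rceil$, which lies in $[m_0,2m_0]$, and put $w=1/m_1$. The blocks are the cubes of side $1/m_2$ and the cells are the cubes of side $w$. Thus $qN=m_1^d$ and $N=(m_1/m_2)^d$.

Choose an infinitely differentiable $\varphi:R^d\to[0,1]$ with period 1 in each coordinate. Let it vanish near the boundary of the unit cube and equal 1 on at least three quarters of that cube. For a small constant $c_0>0$, put

$$v(s)=c_0w^b\varphi(m_1s),\qquad \chi_\pm(x,s)=\tanh\Big(\frac{x\mp y(s)}{w}\Big),$$

where $y(s)=c_0w\varphi(m_2s)$ under A7 and $y\equiv c_0w$ under A8. Then (4.1) is nondecreasing in $x$ and satisfies A1, with $f=\zeta_jy$ on block $j$.

Under A8, $f$ is constant and so lies in $\mathscr G$. Under A7, $wm_2^a\le1$, so $f\in\Sigma(a)$ for small $c_0$. Since $m_2\le m_1$, we can write $M(x,s)=w^b\Psi(x/w,s/w)$, where $\Psi$ and its derivatives through order $\lceil b\rceil$ are bounded by $Cc_0$. Hence $M\in\Sigma(b)$ for small $c_0$.

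We have $w^{2b+d}\le1/n$, so Lemma 4.1 applies with $v_0=c_0w^b$ when $c_0\le1/4$. On at least half of $S$, both $v=c_0w^b$ and $y=c_0w$. There $\chi_+^2+\chi_-^2\ge\tanh^2c_0$ for every $x$. Thus $I\ge cw^{2b}$, and

$$ER_n\ge c\,nw^{2b}(m_2/m_1)^{d/2}\ge c(m_1m_2)^{d/2}.$$

This is of order $n^{d/(4b+2d)}$ under A8, and of order $n^{d(a+1)/(2a(2b+d))}$ under A7.

It remains to obtain the first exponent in (1.3). For $f\in\Sigma(a)$, take $M=c_0(x-f(s))$, which lies in $\Sigma(b)$ for small $c_0$. The variables $x_t-Y_t/c_0$ then form an ordinary normal regression sample for $f$. The rule for choosing $x_t$, viewed as a function of $s_t$, is an estimator of $f$. By convexity, the average of these $n$ estimators has integrated squared risk at most $ER_n/(c_0^2n)$. The minimax value of that risk over $\Sigma(a)$, with $n$ observations and uniform design, is at least $cn^{-2a/(2a+d)}$ (Stone, 1982). Hence $ER_n\ge cn^{d/(2a+d)}$ for some $f$. □

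**Remarks.** The responses in (4.1) vanish on some cells, but this is inessential. Adding a sufficiently small positive multiple of $x-f(s)$ makes the root unique. For fixed $n$, it changes the expected cost arbitrarily little, uniformly over procedures.

The model in Theorem 4.1(i) is the one Ruppert (1981) used to compare his procedure with least squares, except that $F$ is now unknown. There is no conflict with his limit theorem, in which $F$ is known and fixed as $n$ grows. The present results show that, over a given horizon and in the worst case, an unknown gain with $K$ parameters raises the cost from order $k$ to order $(kK)^{1/2}$, apart from logarithms. We have not determined the exact powers of $\log n$.
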